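# A SHORT PROOF OF A CORRECTED LIMIT THEOREM FOR AUTOREGRESSION WITH ADDITIVE MEAN AND MULTIPLICATIVE VOLATILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal integration is used to estimate an additive conditional mean and a multiplicative conditional variance one lag at a time. Yang, Härdle and Nielsen (1999) stated a joint central limit theorem for the resulting estimators. We give a short, complete proof of a corrected form of that theorem, for geometrically ergodic processes whose stationary density is smooth and positive on a cube. One Fourier representation of the kernel reduces the stochastic remainders to elementary moment bounds. The corrections concern the constants in the volatility limits and a nonrandom shift in the centring; examples show that the original statement is false without them. Two hypotheses are added. The higher order kernel must satisfy a positivity condition when the cube is the whole support. For local linear fits, the root-$n$ limit of the volatility constant is proved under a stronger lower bound on the second bandwidth.

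**Keywords.** Additive mean; Fourier inversion; geometric ergodicity; local polynomial regression; marginal integration; multiplicative volatility.

## 1. INTRODUCTION

Forecasts of a financial series call for both its conditional mean and its conditional variance, and unrestricted kernel estimates of either deteriorate quickly as lags are added. Marginal integration (Newey, 1994; Tjøstheim and Auestad, 1994; Linton and Nielsen, 1995) addresses this by averaging a full-dimensional pilot estimate over all variables but one. Yang, Härdle and Nielsen (1999), henceforth YHN, applied it to the model

$$Y_i=m(X_i)+s(X_i)\xi_i,\qquad X_i=(Y_{i-1},\dots,Y_{i-d}),\quad d\ge2,\tag{1.1}$$

$$m(y)=c_m+\sum_{\beta=1}^d m_\beta(y_\beta),\qquad v(y)=s^2(y)=c_v\prod_{\beta=1}^d v_\beta(y_\beta).\tag{1.2}$$

Here $c_v>0$ and $v_\beta\ge0$. The $\xi_i$ are i.i.d. and independent of $X_1$, with $E\xi=E\xi^3=0$, $E\xi^2=1$ and $E\xi^4=m_4<\infty$. Their main result, Theorem 3, asserts joint asymptotic normality of the estimators of all functions and constants in (1.2).

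The difficulty is that the pilot is nonlinear in the data and is averaged over the same dependent sample from which it was computed. YHN treat this through covariance estimates for inverse design matrices and for double sums, omitting several of the proofs. The one-lag model was studied by Härdle and Tsybakov (1997), and additive means by Cai and Masry (2000). Kim and Linton (2004) treat separable volatility with a different estimator. Kong *et al.* (2010) derive the normality of an additive component from a uniform Bahadur representation, using strong approximation and bounds on joint densities. We know of no other proof of the joint theorem.

The proof below writes both pilots as one smooth function of local moments and expands it once. A single Fourier formula, (4.4), then bounds the quadratic remainder and also separates the pilot from the sample over which it is averaged. No Hoeffding decomposition, exponential inequality, truncation or joint density bound is needed. The only limit theorems used are the ergodic theorem and the martingale central limit theorem.

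The ingredients have precedents. Partial means are treated as smooth functionals by Newey (1994), and expansion about the expected design matrix appears in Kong *et al.* (2010). Fourier inversion was used to bound suprema of kernel estimators by Parzen (1962) and Bierens (1983), and to factorize dependent V-statistics by Zhou (2014). Splitting a sum into progressions goes back to Hoeffding (1963), comparison with independent variables to Yoshihara (1976), and the martingale approximation to Gordin and Lifšic (1978).

We observe $(X_i,Y_i)$ for $1\le i\le n$. Let $\Pi$ be the transition kernel of $\{X_i\}$, and let $C$ denote constants not depending on $n$.

**(B1)** There are a stationary law $F$ and $\rho<1$ with $\int\|\Pi^k(y,\cdot)-F\|_{\rm TV}\,dF(y)\le C\rho^k$, and the law of $X_k$ tends to $F$ in total variation.

This is geometric ergodicity in its integrated form (Nummelin and Tuominen, 1982). YHN impose positivity and growth conditions in order to obtain it from Ango Nze (1992); we assume only the property itself. It holds, for instance, if $m$ and $s>0$ are continuous, $\xi$ has a positive continuous density, and $|m(y)|+s(y)E|\xi|\le C+c\sum|y_\beta|$ with $c<1/d$. Compact sets are then small and $1+\sum(d+1-\beta)|y_\beta|$ is a geometric drift function (Meyn and Tweedie, 1993, Theorem 15.0.1).

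YHN also require a stationary density bounded away from zero. This is impossible on $\mathbb R^d$, and we read it as case (S) below. To admit unbounded processes we also allow a window, in the spirit of the weight functions of Fan *et al.* (1998).

**(B2)** There are compact intervals $I\subset J$ such that $F$ has a density $\varphi$ on $J^d$, bounded away from zero there, and either

- **(S)** $I=J$ and $F(I^d)=1$, or
- **(W)** $I$ lies in the interior of $J$.

Put $\omega=1_{I^d}/F(I^d)$ and $dQ=\omega\,dF$, so that $Q=F$ in case (S). For a direction $\alpha$ write $y=(y_\alpha,\bar y)$, let $\bar\varphi_\alpha$ be the $Q$-density of $\bar y$, and set $\bar v_\alpha(y)=\prod_{\beta\ne\alpha}v_\beta(y_\beta)$. The components are normalized by

$$\int m_\alpha(y_\alpha)\,dQ(y)=0,\qquad \int\bar v_\alpha\,dQ=1\qquad(1\le\alpha\le d).\tag{1.3}$$

Integrating $m(x,\bar y)$ and $v(x,\bar y)$ against $Q$ then gives $M_\alpha(x)=c_m+m_\alpha(x)$ and $V_\alpha(x)=c_vv_\alpha(x)$. We fix an interior point $\boldsymbol x=(x_1,\dots,x_d)$ of $I^d$ with $v(\boldsymbol x)>0$.

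Section 2 defines the estimators, states the theorems and lists the departures from YHN. Section 3 examines these departures in explicit examples. The proofs, in Section 4, do not use Section 3. They apply unchanged to regression with i.i.d. design points independent of the errors.

## 2. THE ESTIMATORS

Fix an odd degree $p$, kernels $K,L$ and bandwidths $h,g$.

**(B3)** $K$ and $L$ are symmetric, Lipschitz and compactly supported, with integral one. Moreover $K\ge0$ and $L$ has order $q\ge2$. In case (S), $\int_{-a}^\infty L>0$ for all $a\ge0$.

**(B4)** The $m_\alpha$ and $v_\alpha$ have Lipschitz $(p+1)$th derivatives on $J$. For some integer $2\le\nu\le q$, the functions $m,v,\varphi$ have Lipschitz derivatives of order $\nu-1$ on $J^d$.

**(B5)** $h\asymp n^{-1/(2p+3)}$, $\;g^q=o(h^{p+1})$ and $nhg^{2(d-1)}/\ln^2n\to\infty$.

The smoothness assumed by YHN gives (B4) with $\nu=\min(q,p+2)$. Define

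$$\epsilon=\frac{\ln n}{nhg^{d-1}},\qquad \gamma=\begin{cases}g^2&\text{in case (S)}\\ g^\nu&\text{in case (W).}\end{cases}$$

Assumption (B5) implies

$$\epsilon=o\{(nh)^{-1/2}\}=o(h^{p+1}),\qquad h^{p+2}=o(n^{-1/2}),\qquad (h+g)\ln n\to0.\tag{2.1}$$

Let $P_n$ denote the sample average and $P$ the stationary expectation, and put $Q_nf=P_n(\omega f)/P_n\omega$. A generic observation is $(X,Y)$, with $X=(X_\alpha,\bar X)$ and innovation $\xi$. With $U(u)=(1,u,\dots,u^p)^{\rm T}$, $e=U(0)$ and $L_g(w)=\prod_\beta g^{-1}L(w_\beta/g)$, the local moments are

$$\hat\theta_\alpha(x,w)=P_n\Big\{\frac1hT\Big(\frac{X_\alpha-x}h,Y\Big)L_g(\bar X-w)\Big\},\qquad T(u,Y)=K(u)\,(UU^{\rm T},\,UY,\,UY^2).$$

The local polynomial pilots for $m$ and $v$ are the two components of $\Phi(\hat\theta_\alpha)$, where

$$\Phi(A,a_1,a_2)=(\Phi_m,\Phi_v)=\big(e^{\rm T}A^{-1}a_1,\;e^{\rm T}A^{-1}a_2-(e^{\rm T}A^{-1}a_1)^2\big).$$

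With $\Gamma(u_1,\dots,u_d)=d^{-1}\sum_\alpha\prod_{\beta\ne\alpha}u_\beta$, set

$$(\hat M_\alpha,\hat V_\alpha)(x)=\int\Phi\{\hat\theta_\alpha(x,\bar y)\}\,dQ_n(y),$$

$$\hat c_m=Q_nY,\qquad \hat c_v^{\,d-1}=\int\Gamma\{\hat V_1(y_1),\dots,\hat V_d(y_d)\}\,dQ_n(y).$$

Finally $\hat m_\alpha=\hat M_\alpha-\hat c_m$ and $\hat v_\alpha=\hat V_\alpha/\hat c_v$, and $\hat m,\hat v$ are assembled as in (1.2). In case (S) these are the estimators of YHN. They are well defined with probability tending to one.

To describe the limits, put

$$S=\int UU^{\rm T}K,\qquad K^*=e^{\rm T}S^{-1}UK,\qquad \kappa=\frac1{(p+1)!}\int u^{p+1}K^*(u)\,du.$$

Let $\pi_\alpha(y)=\bar\varphi_\alpha(\bar y)/\varphi(y)$ on $I^d$ and $\pi_\alpha=0$ elsewhere, and define

$$\tau_\alpha(x)=\frac1{d(d-1)}\sum_{\beta\ne\alpha}\int\prod_{j\ne\alpha,\beta}v_j(w_j)\,(\omega\varphi)(x,w)\,dw,$$

$$\chi_m=\omega(X)(Y-c_m),$$

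$$\chi_v=\sum_\alpha\Big[\frac{c_v}{d-1}\,\omega(X)\{\bar v_\alpha(X)-1\}+\tau_\alpha(X_\alpha)\pi_\alpha(X)v(X)(\xi^2-1)\Big].$$

For the stationary process, let $\Sigma_c=\lim n\operatorname{var}\{P_n(\chi_m,\chi_v)\}$, with diagonal entries $\sigma^2_{cm}$ and $\sigma^2_{cv}$. Lemma 4.5 shows that the limit exists.

We say that an estimator $\hat t$ of $t$ is ${\rm AN}(b,\sigma^2)$ if, for some **nonrandom** $r_n=O(\gamma)$,

$$(nh)^{1/2}(\hat t-t-h^{p+1}b-r_n)\xrightarrow{\rm D}{\rm N}(0,\sigma^2).\tag{2.2}$$

In the theorems, functions with index $\alpha$ are evaluated at $x_\alpha$ unless they are integrated. We begin with the mean.

**THEOREM 1.** *Under (B1)–(B5), $\hat M_\alpha$ and $\hat m_\alpha$ are ${\rm AN}(b_{m\alpha},\sigma^2_{m\alpha})$, where*

$$b_{m\alpha}=\kappa\,m_\alpha^{(p+1)},\qquad \sigma^2_{m\alpha}=\|K^*\|_2^2\int\frac v\varphi(x_\alpha,w)\,\bar\varphi_\alpha^2(w)\,dw.$$

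*Also $\hat m(\boldsymbol x)$ is ${\rm AN}(\sum b_{m\alpha},\sum\sigma^2_{m\alpha})$, and $n^{1/2}(\hat c_m-c_m)\xrightarrow{\rm D}{\rm N}(0,\sigma^2_{cm})$.*

For the volatility we have the following.

**THEOREM 2.** *Under (B1)–(B5), $\hat V_\alpha$ is ${\rm AN}(b_{V\alpha},\sigma^2_{V\alpha})$, where*

$$b_{V\alpha}=\kappa\Big\{V_\alpha^{(p+1)}+\sum_{j=1}^p\binom{p+1}jm_\alpha^{(j)}m_\alpha^{(p+1-j)}\Big\},$$

$$\sigma^2_{V\alpha}=(m_4-1)\|K^*\|_2^2\int\frac{v^2}\varphi(x_\alpha,w)\,\bar\varphi_\alpha^2(w)\,dw.$$

*With $b_c=\sum_\alpha\int_I\tau_\alpha b_{V\alpha}$, the estimators $\hat v_\alpha$ and $\hat v(\boldsymbol x)$ are respectively*

$${\rm AN}\Big(\frac{b_{V\alpha}-b_cv_\alpha}{c_v},\frac{\sigma^2_{V\alpha}}{c_v^2}\Big),\qquad {\rm AN}\Big(v(\boldsymbol x)\Big\{\sum_\alpha\frac{b_{V\alpha}}{V_\alpha}-\frac{(d-1)b_c}{c_v}\Big\},\;v^2(\boldsymbol x)\sum_\alpha\frac{\sigma^2_{V\alpha}}{V_\alpha^2}\Big).$$

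*If in addition*

$$n^{1/2}\epsilon\to0,\tag{2.3}$$

*then $n^{1/2}(\hat c_v-c_v-h^{p+1}b_c-r_n)\xrightarrow{\rm D}{\rm N}(0,\sigma^2_{cv})$ for some nonrandom $r_n=O(\gamma)$.*

The main theorem gives the joint law.

**THEOREM 3.** *Let $Z_{m\alpha}\sim{\rm N}(0,\sigma^2_{m\alpha})$, $Z_{V\alpha}\sim{\rm N}(0,\sigma^2_{V\alpha})$, $1\le\alpha\le d$, and the pair $(Z_{cm},Z_{cv})\sim{\rm N}(0,\Sigma_c)$ be mutually independent. Under (B1)–(B5) and (2.3), the vector*

$$\big((\hat m_\alpha)_\alpha,\ \hat m(\boldsymbol x),\ (\hat v_\alpha)_\alpha,\ \hat v(\boldsymbol x),\ \hat c_m,\ \hat c_v\big),$$

*centred and scaled as in Theorems 1 and 2, converges in distribution to*

$$\Big((Z_{m\alpha})_\alpha,\ \sum_\alpha Z_{m\alpha},\ \Big(\frac{Z_{V\alpha}}{c_v}\Big)_\alpha,\ v(\boldsymbol x)\sum_\alpha\frac{Z_{V\alpha}}{V_\alpha},\ Z_{cm},\ Z_{cv}\Big).$$

*Jointly with this, the normalized $\hat M_\alpha$ and $\hat V_\alpha$ converge to $Z_{m\alpha}$ and $Z_{V\alpha}$. Without (2.3), the same holds with the coordinate $\hat c_v$ deleted.*

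These statements depart from those of YHN in three ways.

*Constants.* YHN have $v(m_4v+4m^2)$ in place of $(m_4-1)v^2$. They also have a nonzero covariance between $Z_{m\alpha}$ and $Z_{V\alpha}$, a different $b_{V\alpha}$, and a diagonal $\Sigma_c$. See Examples 1 and 3. The constants of Theorem 1 are theirs.

*Centring.* YHN have no $r_n$. It can be deleted from (2.2) whenever $\gamma=o(h^{p+1})$. By (B5) this is automatic if $q=2$, and in case (W) if $\nu=q$. It can be deleted from the limit for $\hat c_v$ whenever $n^{1/2}\gamma\to0$. Example 2 shows that it cannot be deleted under their assumptions in general.

*Added hypotheses.* The last condition in (B3) keeps the expected design matrix nonsingular at the edge of the support. For $p\ge3$, condition (2.3) follows from YHN's assumption $g^{d-1}/h^2\to\infty$, which we do not otherwise need. For $p=1$ it is a real restriction, affecting only $\hat c_v$. Example 4 shows that it cannot simply be dropped in the regression version, which YHN also assert. We do not prove that it is necessary for autoregressions.

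## 3. AN APPLICATION TO FOUR TEST CASES

Throughout this section $d=2$ and $p=1$. Examples 1, 2 and 4 are in case (S) and meet the conditions of YHN.

**EXAMPLE 1.** Let $Y_i=c+\xi_i$ with uniform $\xi_i$. Local polynomial weights sum to one, so the law of $\hat V_\alpha(c)$ does not depend on $c$. The limiting variance stated by YHN is proportional to $m_4+4c^2$, and therefore cannot be correct.

**EXAMPLE 2.** Let $Y_i=(1-Y_{i-2}^2)\zeta_i$ on $I=[-1,1]$, where $\zeta_i$ is symmetric and $|\zeta_i|\sim{\rm Beta}(\frac32,\frac12)$. If $Y_{i-2}$ is uniform, then $1-Y_{i-2}^2\sim{\rm Beta}(1,\frac12)$, and the product rule for beta variables makes $Y_i$ uniform. Thus $F$ is uniform on $I^2$ and $v(y)=\frac58(1-y_2^2)^2$.

The even and odd subsequences evolve independently. Each enters $[-\frac12,\frac12]$ in one step with probability bounded below, and from there has a transition density bounded below on $[\frac14,\frac12]$. Doeblin's condition gives (B1).

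Take $g=h^{3/5}$ and the fourth order kernel $L(u)=\frac{15}{32}(1-u^2)(3-7u^2)$ on $[-1,1]$. Put $\ell(a)=\int_{-a}^1L$. By (4.8) below, $\hat V_1(x_1)$ is within $O_p(h^2)$ of the $Q$-average of the population pilot. The error of that pilot is $O(g^4)$, except at distance $ag$, $0\le a\le1$, from an endpoint, where it is

$$\frac{5g^2}{2\ell(a)}\int_{-a}^1(2au+u^2)L(u)\,du+O(g^3).$$

The integral is the derivative of $\frac5{64}a^2(1-a^2)^3$. Integration by parts yields

$$\hat V_1(x_1)-V_1(x_1)=\frac{25}{128}\,g^3\int_0^1\frac{a^2(1-a^2)^3L(a)}{\ell(a)^2}\,da+O_p(h^2).$$

The last integral is positive: $[\frac15,\frac12]$ contributes more than $0.01$, and the set where $L<0$ contributes less than $0.008$ in absolute value. Since $g^3=h^{9/5}$, the limit (2.2) fails with $r_n=0$ for every constant $b$.

**EXAMPLE 3.** In case (W), let $I=[-1,1]$, $m=0$ and $\xi$ be normal. Let $v(y)=1+y_2/2$ for $|y_2|\le\frac32$, extended continuously by constants. Then $\chi_m=\omega(X_i)Y_i$, and $\chi_v$ is $\omega(X_i)Y_{i-2}/2$ plus a term uncorrelated with $\chi_m$ at all lags. The off-diagonal entry of $\Sigma_c$ is therefore

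$$\tfrac12\sum_kE\{\omega(X_0)Y_0\,\omega(X_k)Y_{k-2}\}.$$

Terms with $k\le0$ vanish on conditioning on the past. Those with $k\ge1$, $k\ne2$, vanish on changing the sign of $\xi_{k-2}$. The term $k=2$ is positive, so $\Sigma_c$ is not diagonal.

**EXAMPLE 4.** Take an i.i.d. uniform design on a square, $Y_i=\xi_i$ standard normal, $q=2$ and $g=h^{7/4}$. The proof of Lemma 4.3 shows that, with probability tending to one, all pilot weights are $O\{1/(nhg)\}$ and each observation is used at a fraction $O(hg)$ of the evaluation points. Hence the part of $\hat c_v$ that is linear in the $Y_i^2$ has weights $O(1/n)$, and equals $1+O_p(n^{-1/2})$.

From it is subtracted the average squared mean pilot. A pilot using $N$ observations has conditional variance at least $1/N$, and $N$ averages $O(nhg)$. By Jensen's inequality, the subtracted term has conditional mean at least $1/(Cnhg)$. Being a nonnegative Gaussian quadratic form, it exceeds half its mean with probability at least $1/12$, by the Paley–Zygmund inequality. Here $b_c=0$, $n^{1/2}\gamma\to0$ and $n^{1/2}/(nhg)\to\infty$, so the last assertion of Theorem 2 fails without (2.3).

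## 4. PROOFS

We assume stationarity until the last paragraph. Let $\mu_n$ and $\mu$ be the $(d+1)$-fold products of $Q_n$ and of $Q$, acting on functions of $\boldsymbol y=(y^0,\dots,y^d)$. The event $\Omega_n=\{P_n\omega\ge\frac12\}$ has probability tending to one. For random variables, $\|\cdot\|_r$ is the $L^r$ norm.

**LEMMA 4.1.** *(a) Suppose $|f(X,\xi)|\le a(X)(1+\xi^2)$, where $0\le a\le C$, $Pa^2\le\lambda$ and $\lambda\ge n^{-1}\ln n$. Then*

$$\|(P_n-P)f\|_2^2\le C\lambda n^{-1}\ln n.$$

*If $f$ depends only on $X$ and $|f|\le a$, the same bound holds for $\|(P_n-P)f\|_4^2$.*

*(b) If $|G(\boldsymbol y)|\le1$, then $\|1_{\Omega_n}(\mu_n-\mu)G\|_2^2\le Cn^{-1}\ln n$.*

PROOF. Choose an integer $k\asymp\ln n$ with $\rho^k\le n^{-5}$. Any subfamily of $X_1,\dots,X_n$ whose indices are at least $k$ apart is within $Cn^{-4}$, in total variation, of an i.i.d. sample. This follows from (B1) on replacing its transition kernels by $F$ one at a time, starting from the last.

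(a) First let $f=f(X)$. The sum of $f(X_i)-Pf$ over one residue class modulo $k$ has fourth moment at most

$$C\{n\lambda/k+(n\lambda/k)^2+1\}\le C(n\lambda/k)^2,$$

by comparison with the i.i.d. case. Minkowski's inequality over the $k$ classes gives the bound. For general $f$, apply this to $E(f\mid X)$. The remaining terms are martingale differences with variance at most $C\lambda$.

(b) We have $(\mu_n-\mu)G=(P_n\omega)^{-d-1}P_n^{\otimes(d+1)}G_0$, where $G_0=(G-\mu G)\prod_j\omega(y^j)$ is bounded and has $F^{\otimes(d+1)}$-integral zero. Expand $E|P_n^{\otimes(d+1)}G_0|^2$ as an average over $2d+2$ indices. A fraction $O(k/n)$ of the terms have two indices closer than $k$, and every other term is $O(n^{-4})$. ∎

In the next three lemmas $\alpha$ is fixed and sometimes suppressed. Put $\theta=E\hat\theta$ and define the nonrandom centres

$$(M_{\alpha n},V_{\alpha n})(x)=\int\Phi\{\theta(x,\bar y)\}\,dQ(y).$$

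The *edge layer* is the set of points within $C(h+g)$ of the boundary of $I^d$, with $C$ sufficiently large.

**LEMMA 4.2.** *For large $n$, uniformly on $I^d$, $\theta$ is bounded, its matrix block has a bounded inverse, and $\Phi(\theta)=(m,v)+O(h+g)$. Off the edge layer,*

$$\theta=\theta^*+O(h+g),\qquad\theta^*=\varphi\cdot\big(S,\;mSe,\;(v+m^2)Se\big).\tag{4.1}$$

*Uniformly on $I$,*

$$(M_{\alpha n},V_{\alpha n})=(M_\alpha,V_\alpha)+h^{p+1}(b_{m\alpha},b_{V\alpha})+O(h^{p+2}+\gamma),\tag{4.2}$$

*except that within $Ch$ of an endpoint the error is $O(h^{p+1}+\gamma)$.*

PROOF. We have $\theta(x,w)=\int_{J^{d-1}}\theta^0(x,w')L_g(w'-w)\,dw'$, where

$$\theta^0(x,w)=\int_{x+hu\in J}K(u)\big(UU^{\rm T},\,Um,\,U(v+m^2)\big)\varphi\,du$$

and $m,v,\varphi$ are evaluated at $(x+hu,w)$. The range of integration contains the positive or the negative half of the support of $K$. So the matrix block of $\theta^0$ is uniformly positive definite.

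Taylor's formula and the order of $L$ give $\theta=\theta^0+O(g^\nu)$, unless we are in case (S) and $w$ is within $Cg$ of the boundary. For such $w$,

$$\theta=\ell\,\theta^0+O(g),\qquad \ell=\int_{I^{d-1}}L_g(w'-w)\,dw',$$

and $\ell$ is bounded away from zero by (B3). These $w$ have measure $O(g)$, and $\Phi(\ell\theta^0)=\Phi(\theta^0)$. Thus replacing $\theta$ by $\theta^0$ changes $\Phi(\theta)$ by $O(g)$ and its $Q$-average by $O(\gamma)$.

Weighted least squares reproduces polynomials of degree $p$. Taylor expansion of $m$ and $v+m^2$ in $x$ therefore gives $\Phi(\theta^0)=(m,v)+O(h^{p+1})$. If $x$ is farther than $Ch$ from the endpoints, then $\theta^0=\theta^*+O(h)$, and the same expansion gives

$$\Phi(\theta^0)=(m,v)+\kappa h^{p+1}\big(\partial_x^{p+1}m,\;\partial_x^{p+1}(v+m^2)-2m\,\partial_x^{p+1}m\big)+O(h^{p+2}).$$

Apply Leibniz's rule to $m^2$ and integrate against $Q$. ∎

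The next lemma is the main step. Write

$$\Delta=\hat\theta-\theta,\qquad D=\Phi(\hat\theta)-\Phi(\theta),\qquad\dot D=\Phi'(\theta)\Delta,\qquad W_\alpha(x)=\int|D(x,\bar y)|\,dQ_n(y).$$

**LEMMA 4.3.** *Let $z=z(\boldsymbol y)$ be either $(x_\alpha,\bar y^\alpha)$ or $(y^0_\alpha,\bar y^\alpha)$. If $G(\boldsymbol y)$ is nonrandom and bounded uniformly in $n$, then*

$$\mu_n\{G\,D(z)\}=\mu\{G\,\dot D(z)\}+O_p(\epsilon).\tag{4.3}$$

*Moreover $\sup_IW_\alpha=o_p(1)$ and $\int W_\alpha(y_\alpha)^2\,dQ_n(y)=O_p(\epsilon)$.*

PROOF. Let $H$ be the diagonal matrix with $h$ in position $\alpha$ and $g$ elsewhere, and let $|H|=hg^{d-1}$. Each entry of $\hat\theta(z)$ has the form

$$|H|^{-1}P_n\big[Y^j\,\mathcal K\{H^{-1}(X-z)\}\big],\qquad j\in\{0,1,2\},$$

where $\mathcal K$ is a product of compactly supported Lipschitz functions of one variable. Each factor and its derivative lie in $L^2$, so its Fourier transform is integrable by Plancherel and Cauchy–Schwarz. Hence $\mathcal K(u)=\int \exp({\rm i}t\cdot u)\widehat{\mathcal K}(t)\,dt$ with $\widehat{\mathcal K}\in L^1$.

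Let $B\subset J^d$ contain every point of $J^d$ that receives kernel weight at $z$. The corresponding entry of $\Delta(z)$ is then

$$\int \exp(-{\rm i}t\cdot H^{-1}z)\,\Delta_B(t)\,\widehat{\mathcal K}(t)\,dt,\tag{4.4}$$

where

$$\Delta_B(t)=|H|^{-1}(P_n-P)\{Y^j1_B(X)\exp({\rm i}t\cdot H^{-1}X)\}.$$

The point $z$ now enters only through a nonrandom factor of modulus one.

*The linear term.* Take $B=J^d$. Lemma 4.1(a) gives $\|\Delta_B(t)\|_2\le C|H|^{-1}(n^{-1}\ln n)^{1/2}$. Lemma 4.1(b) applies to the entries of $G\,\Phi'\{\theta(z)\}\exp(-{\rm i}t\cdot H^{-1}z)$, uniformly in $t$. By Cauchy–Schwarz under the integral in (4.4),

$$E\,1_{\Omega_n}\big|(\mu_n-\mu)\{G\dot D(z)\}\big|\le C|H|^{-1}n^{-1}\ln n=C\epsilon.\tag{4.5}$$

*The quadratic term.* Partition $I$ into intervals $R$ of length $\asymp h$, and $I^{d-1}$ into cubes $R'$ of side $\asymp g$. One set $B$ with $F(B)\le C|H|$ serves for all $z\in R\times R'$. Let $\Delta^A$ be the matrix block of $\Delta$, for which $j=0$. Then (4.4), Minkowski's inequality and Lemma 4.1(a) give

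$$E\sup_{R\times R'}|\Delta|^2\le C\epsilon,\qquad E\sup_{R\times R'}|\Delta^A|^4\le C\epsilon^2.\tag{4.6}$$

Summing the second bound over the $O(1/|H|)$ cells and using (2.1),

$$E\sup_{I^d}|\Delta^A|^4\le C\epsilon^2/|H|\le C(nh\epsilon^2)(\epsilon/h)\to0.$$

Now $\Phi$ is a polynomial of degree two in $(a_1,a_2)$ whose coefficients are smooth in $A$. So, with probability tending to one,

$$|D-\dot D|\le C|\Delta|^2\quad\text{on }I^d.\tag{4.7}$$

No uniform bound on the other blocks of $\Delta$ is needed for this.

By Lemma 4.1(a), the squared deviations of the empirical masses of the sets $R\times I^{d-1}$ have total expectation $O(n^{-1}\ln n)$. The same holds for the sets $I\times R'$. This is $o(h^2)$ and $o(g^{2(d-1)})$. Hence, with probability tending to one,

$$Q_n(X_\alpha\in R)\le Ch,\qquad Q_n(\bar X\in R')\le Cg^{d-1}\qquad\text{for all }R,R'.$$

On this event, for $x\in R$,

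$$\Xi(x):=\int|\Delta(x,\bar y)|^2\,dQ_n(y)\le Cg^{d-1}\sum_{R'}\sup_{R\times R'}|\Delta|^2.$$

The right side has mean $O(\epsilon)$ by (4.6), and there are $O(1/h)$ intervals $R$. Therefore

$$\Xi(x_\alpha)=O_p(\epsilon),\qquad\int\Xi(y_\alpha)\,dQ_n(y)=O_p(\epsilon),\qquad\sup_I\Xi=O_p(\epsilon/h)=o_p(1).$$

The first two bounds, with (4.5) and (4.7), prove (4.3). The claims about $W_\alpha$ follow from $W_\alpha\le C(\Xi^{1/2}+\Xi)$. ∎

The linear term is now an ordinary sample average. To identify it, put

$$\Lambda(x)=\int\dot D(x,w)\bar\varphi_\alpha(w)\,dw,\qquad\eta=\big(s(X)\xi,\;v(X)(\xi^2-1)\big),$$

$$\psi_\alpha=h^{-1/2}K^*\Big(\frac{X_\alpha-x_\alpha}h\Big)\pi_\alpha(X)\,\eta.$$

**LEMMA 4.4.** *We have $\Lambda(x_\alpha)=h^{-1/2}P_n\psi_\alpha+o_p\{(nh)^{-1/2}\}$. If $t$ is Lipschitz on $I$ and $t_n=t+O(h+g)$ uniformly, both being nonrandom, then*

$$\int_It_n\Lambda=P_n\{t(X_\alpha)\pi_\alpha(X)\eta\}+o_p(n^{-1/2}).$$

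PROOF. By definition $\Lambda(x)=h^{-1}(P_n-P)\Psi_x$, where, with $u=(X_\alpha-x)/h$,

$$\Psi_x=\int\Phi'\{\theta(x,w)\}\,T(u,Y)\,L_g(\bar X-w)\bar\varphi_\alpha(w)\,dw.$$

The differential of $A^{-1}a$ is $A^{-1}(da-dA\,A^{-1}a)$. Evaluating $m,v,\varphi$ at $X$, we get

$$\Phi'\{\theta^*(X)\}\,T(u,Y)=\frac{K^*(u)}{\varphi}\big(Y-m,\;Y^2-v-m^2-2m(Y-m)\big)=\frac{K^*(u)}\varphi\,\eta.$$

By (4.1) and Lipschitz continuity, uniformly in $x\in I$,

$$|\Psi_x-K^*(u)\pi_\alpha(X)\eta|\le C\,1(|u|\le C)\,a(X)(1+\xi^2),$$

where $a=1$ on the edge layer, $a=h+g$ on the rest of $I^d$, and $a=0$ elsewhere. Since $\int K^*=1$, integration over $x$ gives

$$\Big|h^{-1}\int_It_n(x)\Psi_x\,dx-t(X_\alpha)\pi_\alpha(X)\eta\Big|\le Ca(X)(1+\xi^2).$$

Apply Lemma 4.1(a) to the first difference at $x=x_\alpha$ with $\lambda=Ch(h+g)$, and to the second with $\lambda=C(h+g)$. Both claims follow, since $E(\eta\mid X)=0$ and $(h+g)\ln n\to0$. ∎

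We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). Let $\zeta_{ni}$ be square integrable vector martingale differences. Suppose that the sum of their conditional covariance matrices tends in probability to a constant $\Sigma$, and that $\sum_iE|\zeta_{ni}|^21(|\zeta_{ni}|>\delta)\to0$ for every $\delta>0$. Then $\sum_i\zeta_{ni}\xrightarrow{\rm D}{\rm N}(0,\Sigma)$.

**LEMMA 4.5.** *With $\chi=(\chi_m,\chi_v)$, the matrix $\Sigma_c$ exists and*

$$n^{1/2}P_n(\psi_1,\dots,\psi_d,\chi)\xrightarrow{\rm D}(Z_{m1},Z_{V1},\dots,Z_{md},Z_{Vd},Z_{cm},Z_{cv}).$$

PROOF. The function $f=E(\chi\mid X)$ is bounded, and has mean zero by (1.3). By (B1), $\|\Pi^kf\|_2^2\le C\rho^k$. Thus $f^*=\sum_{k\ge0}\Pi^kf$ lies in $L^2(F)$ and satisfies $f^*-\Pi f^*=f$. It follows that

$$\tilde\chi_i=\chi_i+f^*(X_{i+1})-f^*(X_i)$$

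are martingale differences for the filtration $\sigma(X_1,\dots,X_{i+1},\xi_1,\dots,\xi_i)$, as are the values of $\psi_\alpha$. The sums of $\chi_i$ and $\tilde\chi_i$ differ by $O(1)$ in $L^2$. Hence $\Sigma_c=\operatorname{var}\tilde\chi$, and we may replace $\chi$ by $\tilde\chi$.

The averaged conditional covariance of $\tilde\chi$ tends to $\Sigma_c$ by the ergodic theorem. Since $E\xi^3=0$, the conditional covariance of $\psi_\alpha$ is

$$h^{-1}K^*\Big(\frac{X_\alpha-x_\alpha}h\Big)^2\pi_\alpha(X)^2\operatorname{diag}\{v(X),\,(m_4-1)v^2(X)\}.$$

Its expectation tends to $\operatorname{diag}(\sigma^2_{m\alpha},\sigma^2_{V\alpha})$. By Lemma 4.1(a), its sample average has variance $O\{\ln n/(nh)\}$.

The cross terms vanish in $L^1$. Indeed $E|\psi_\alpha||\psi_\beta|=O(h)$ for $\alpha\ne\beta$, and

$$E|\psi_\alpha||\tilde\chi|\le C\|\tilde\chi\,1(\psi_\alpha\ne0)\|_2\to0,$$

because $\psi_\alpha\neq0$ has probability $O(h)$. Finally, Lindeberg's condition holds for $\tilde\chi$ because it is square integrable, and for $\psi_\alpha$ because

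$$E|\psi_\alpha|^21(|\psi_\alpha|>\delta n^{1/2})\le CE(1+\xi^2)^21\{C(1+\xi^2)>\delta(nh)^{1/2}\}\to0.\qquad∎$$

**PROOF OF THEOREM 1.** With $z=(x_\alpha,\bar y^\alpha)$,

$$(\hat M_\alpha-M_{\alpha n},\hat V_\alpha-V_{\alpha n})(x_\alpha)=(\mu_n-\mu)\Phi\{\theta(z)\}+\mu_nD(z).$$

The first term is $O_p\{(n^{-1}\ln n)^{1/2}\}$ by Lemma 4.1(b). Lemmas 4.3 and 4.4 apply to the second. In view of (2.1),

$$(nh)^{1/2}(\hat M_\alpha-M_{\alpha n},\hat V_\alpha-V_{\alpha n})(x_\alpha)=n^{1/2}P_n\psi_\alpha+o_p(1).\tag{4.8}$$

Also

$$\hat c_m-c_m=P_n\chi_m/P_n\omega,\qquad P_n\omega\to1\text{ in probability}.\tag{4.9}$$

Lemma 4.5 and (4.2) give the limits of $\hat M_\alpha$ and $\hat c_m$. Those of $\hat m_\alpha$ and $\hat m(\boldsymbol x)$ follow by addition, since $\hat c_m-c_m=o_p\{(nh)^{-1/2}\}$. ∎

**PROOF OF THEOREM 2.** The limit of $\hat V_\alpha$ follows from (4.8), (4.2) and Lemma 4.5. For $\hat c_v$, put $z_\alpha=(y^0_\alpha,\bar y^\alpha)$ and

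$$\hat u_\alpha=\Phi_v\{\hat\theta_\alpha(z_\alpha)\},\qquad u_\alpha=\Phi_v\{\theta_\alpha(z_\alpha)\},\qquad u^0_\alpha=v(z_\alpha).$$

Since $\Gamma$ is affine in each argument, $\hat c_v^{\,d-1}=\mu_n\Gamma(\hat u)$. Define its nonrandom counterpart by

$$c_n^{d-1}=\mu\Gamma(u)=\int\Gamma\{V_{1n}(y_1),\dots,V_{dn}(y_d)\}\,dQ(y).$$

Insert (4.2), whose exceptional intervals have length $O(h)$. The definition of $\tau_\alpha$ gives

$$c_n=c_v+h^{p+1}b_c+O(h^{p+2}+\gamma).\tag{4.10}$$

Now expand $\Gamma(\hat u)$ about $u$. Consider a term containing two or more factors $\hat u_\beta-u_\beta$. After integration over $y^1,\dots,y^d$, it is bounded by a constant times the product of the corresponding $W_\beta(y^0_\beta)$. Its $\mu_n$-integral is therefore $O_p(\epsilon)$, by Lemma 4.3 and Cauchy–Schwarz. Thus

$$\hat c_v^{\,d-1}-c_n^{d-1}=(\mu_n-\mu)\Gamma(u)+\sum_\alpha\mu_n\{\partial_\alpha\Gamma(u)\,(\hat u_\alpha-u_\alpha)\}+O_p(\epsilon).\tag{4.11}$$

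In the first term we may replace $u$ by $u^0$ at a cost of $o_p(n^{-1/2})$, by Lemma 4.1(b) and $u-u^0=O(h+g)$. Since $u_\alpha^0=c_vv_\alpha(y_\alpha^0)\bar v_\alpha(y^\alpha)$, the integral factorizes:

$$(\mu_n-\mu)\Gamma(u^0)=c_v^{d-1}\Big(\prod_\alpha Q_n\bar v_\alpha-1\Big)=c_v^{d-1}\sum_\alpha P_n\{\omega(\bar v_\alpha-1)\}+o_p(n^{-1/2}).$$

To the $\alpha$th summand in (4.11) apply (4.3) with $G=\partial_\alpha\Gamma(u)$, which does not involve $y^\alpha$. Integrate out all variables except $z_\alpha$. Up to $O_p(\epsilon)$, the result is the second component of $\int_It_n\Lambda$, with

$$t_n=(d-1)c_v^{d-2}\tau_\alpha+O(h+g).$$

By Lemma 4.4, the right side of (4.11) is consequently $(d-1)c_v^{d-2}P_n\chi_v+O_p(\epsilon)+o_p(n^{-1/2})$. Taking the $(d-1)$th root,

$$\hat c_v-c_n=P_n\chi_v+O_p(\epsilon)+o_p(n^{-1/2}).\tag{4.12}$$

Under (2.3), the limit of $\hat c_v$ follows from (4.10), (4.12) and Lemma 4.5.

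With or without (2.3), we have $\hat c_v-c_n=o_p\{(nh)^{-1/2}\}$. Expand $\hat v_\alpha=\hat V_\alpha/\hat c_v$ and $\hat v(\boldsymbol x)=\hat c_v^{\,1-d}\prod\hat V_\alpha$ about $(V_{1n},\dots,V_{dn},c_n)$. Up to $o_p\{(nh)^{-1/2}\}$,

$$\hat v_\alpha-\frac{V_{\alpha n}}{c_n}=\frac{\hat V_\alpha-V_{\alpha n}}{c_v},\qquad \hat v(\boldsymbol x)-c_n^{1-d}\prod_\alpha V_{\alpha n}=v(\boldsymbol x)\sum_\alpha\frac{\hat V_\alpha-V_{\alpha n}}{V_\alpha}.\tag{4.13}$$

By (4.2) and (4.10), the two centres have the stated biases, with nonrandom error $O(h^{p+2}+\gamma)$. The $O(h^{p+2})$ part is negligible by (2.1). The limits now follow from (4.8) and Lemma 4.5. ∎

**PROOF OF THEOREM 3.** By (4.8), (4.9), (4.12) and (4.13), the normalized vector is a fixed linear image of $n^{1/2}P_n(\psi_1,\dots,\psi_d,\chi)$, plus $o_p(1)$. Condition (2.3) is used only in the coordinate $\hat c_v$. Lemma 4.5 gives the stated limit.

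It remains to remove stationarity from all three theorems, keeping the same centres. Given $\delta>0$, (B1) provides a fixed $k_0$ and a coupling with the stationary process such that the two agree from time $k_0$ on, with probability at least $1-\delta$. On this event the first $k_0$ observations change the averages in Lemma 4.1 by $O(1/n)$ in the norms concerned. That lemma therefore holds with its norms restricted to the event. The normalized sums in Lemma 4.5 change by $o_p(1)$. In case (S), those early observations that lie outside $I^d$ receive no kernel weight for large $n$. All stochastic estimates above were derived from these two lemmas, and $\delta$ is arbitrary. ∎

## REFERENCES

ANGO NZE, P. (1992) Critères d'ergodicité de quelques modèles à représentation markovienne. *C. R. Acad. Sci. Paris, Sér. I* 315, 1301–4.

BIERENS, H. J. (1983) Uniform consistency of kernel estimators of a regression function under generalized conditions. *J. Am. Stat. Assoc.* 78, 699–707.

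CAI, Z. and MASRY, E. (2000) Nonparametric estimation of additive nonlinear ARX time series: local linear fitting and projections. *Economet. Theory* 16, 465–501.

FAN, J., HÄRDLE, W. and MAMMEN, E. (1998) Direct estimation of low-dimensional components in additive models. *Ann. Stat.* 26, 943–71.

GORDIN, M. I. and LIFŠIC, B. A. (1978) The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* 19, 392–94.

HALL, P. and HEYDE, C. C. (1980) *Martingale Limit Theory and Its Application*. New York: Academic Press.

HÄRDLE, W. and TSYBAKOV, A. B. (1997) Local polynomial estimators of the volatility function in nonparametric autoregression. *J. Economet.* 81, 223–42.

HOEFFDING, W. (1963) Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* 58, 13–30.

KIM, W. and LINTON, O. (2004) The LIVE method for generalized additive volatility models. *Economet. Theory* 20, 1094–1139.

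KONG, E., LINTON, O. and XIA, Y. (2010) Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Economet. Theory* 26, 1529–64.

LINTON, O. and NIELSEN, J. P. (1995) A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* 82, 93–100.

MEYN, S. P. and TWEEDIE, R. L. (1993) *Markov Chains and Stochastic Stability*. London: Springer.

NEWEY, W. K. (1994) Kernel estimation of partial means and a general variance estimator. *Economet. Theory* 10, 233–53.

NUMMELIN, E. and TUOMINEN, P. (1982) Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory. *Stochastic Processes Appl.* 12, 187–202.

PARZEN, E. (1962) On estimation of a probability density function and mode. *Ann. Math. Stat.* 33, 1065–76.

TJØSTHEIM, D. and AUESTAD, B. (1994) Nonparametric identification of nonlinear time series: projections. *J. Am. Stat. Assoc.* 89, 1398–1409.

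YANG, L., HÄRDLE, W. and NIELSEN, J. P. (1999) Nonparametric autoregression with multiplicative volatility and additive mean. *J. Time Ser. Anal.* 20, 579–604.

YOSHIHARA, K. (1976) Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrsch. Verw. Gebiete* 35, 237–52.

ZHOU, Z. (2014) Inference of weighted V-statistics for nonstationary time series and its applications. *Ann. Stat.* 42, 87–114.
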